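\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\tg}{\widetilde{\nabla}}
\newcommand{\wh}[1]{\widehat{#1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{A Short Analysis of the Adaptive Intermediate Method\\ with Composite Gradient Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the adaptive method CE-AIGM for minimizing an $L$-smooth, $\mu$-strongly convex function whose gradient is known up to an error $\alpha\|\nabla f(x)\|+\delta$. Vasin, Tyurin and Gasnikov proved that, for $\alpha\le 1/3$, it converges linearly to an $\mathcal{O}(\delta^2/\mu)$ residual, and that the rate is accelerated when $\alpha=\mathcal{O}((\mu/L)^{1/4})$. We give a short, self-contained proof of this theorem for the same algorithm. The proof follows one scalar potential, and one explicit bound on the extrapolation weight gives both the rate and the residual. It also improves the constants slightly and shows that the method converges in the same sense for every $\alpha<1$.
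\end{abstract}

\section{Introduction}\label{sec:intro}

Momentum carries a gradient error from one iteration into the following ones. An accelerated method with an inexact oracle therefore has to limit its momentum, and if the smoothness constant is unknown it also has to test its own steps. The method CE-AIGM of Vasin, Tyurin and Gasnikov~\cite{vtg} does both. This note shows that its full convergence guarantee follows from a few elementary inequalities.

The problem is
\begin{equation*}
    \min_{x\in\R^n} f(x),
\end{equation*}
where $\R^n$ carries the Euclidean norm $\|\cdot\|$ and the differentiable function $f$ is $\mu$-strongly convex and $L$-smooth, $0<\mu\le L$:
\begin{equation}\label{eq:class}
    (\forall v,y\in\R^n)\qquad
    \frac{\mu}{2}\|v-y\|^2\le f(v)-f(y)-\langle\nabla f(y),v-y\rangle\le\frac{L}{2}\|v-y\|^2 .
\end{equation}
The minimizer is $x^*$, the optimal value is $f^*$, and $R=\|x^0-x^*\|$ is the distance from the starting point. Values of $f$ are exact. Gradients come from an oracle $\tg f$ with composite error:
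\begin{equation}\label{eq:noise}
    (\forall y\in\R^n)\qquad
    \|\tg f(y)-\nabla f(y)\|\le\alpha\|\nabla f(y)\|+\delta,\qquad 0\le\alpha<1,\quad \delta\ge0 .
\end{equation}
We abbreviate $r=\frac{1+\alpha}{1-\alpha}$.

Relative and absolute gradient errors are treated in~\cite{polyak,dgn,vgds,kornilov}. With $\kappa=L/\mu$, the method RE-AGM~\cite{reagm} has the complexity factor $\sqrt{\kappa}+\alpha\kappa$ under relative error. The main theorem of~\cite{vtg} lowers it to $\sqrt{\kappa}+\alpha^2\kappa$, while allowing $\delta>0$ and unknown $L$. Its proof uses Nesterov's estimate sequences~\cite{nesterov} and passes through sixteen lemmas; we know of no other proof. A related guarantee for a different method was obtained in~\cite{longtails} (see Remark~\ref{rem:longtails}), and lower bounds appear in~\cite{lower}.

\medskip
\noindent\textbf{Contributions.} We prove~\cite[Theorem~3.1]{vtg} in full, including the oracle count, from three short lemmas and without external results. The simplification has three sources.
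\begin{enumerate}
    \item We bound the \emph{reciprocal} of the extrapolation weight $\omega$ by a sum of two explicit terms. This takes one line and gives both the rate and the residual. It replaces the two proofs by contradiction, the case distinction and the iteration-dependent logarithmic exponents of~\cite{vtg}, and it makes the assumption $\alpha\le1/3$ unnecessary.
    \item We obtain the descent of an inexact gradient step from $a^2-a\delta+\delta^2\ge(a+\delta)^2/4$. The error is not decomposed into relative and absolute vector fields, and the chain of comparisons between squared gradient norms is not needed.
    \item We contract a single number that already contains the accumulated error. This replaces the sequence of estimate functions, the induction over that sequence, and the separate summation of the errors.
\end{enumerate}
Remark~\ref{rem:credit} lists the ingredients taken from earlier work.

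\medskip
\noindent\textbf{Organization.} Section~\ref{sec:method} recalls the method and states the results. Appendix~\ref{app:misc} contains the estimates for the oracle and for the weight, and Appendix~\ref{app:proofs} proves the theorems.

\section{Adaptive intermediate method}\label{sec:method}

Algorithm~\ref{alg} is~\cite[Algorithm~2]{vtg}. There the weight is written as $\omega=\bigl(m-s+\sqrt{(s-m)^2+4mq}\bigr)/(2m)$. Since $s-m=4\alpha^2$, rationalizing the numerator gives the expression below, which also makes sense when $m=0$.

\begin{algorithm}[ht]
\caption{CE-AIGM~\cite{vtg}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, $N\ge1$, $\mu$, $\alpha$, $\delta$, and a smoothness guess $L_0\ge\mu$.
\State \textbf{Set} $t=0$, $u^0=x^0$, $c_0=f(x^0)$, $A_0=0$.
\For{$k=0,\dots,N-1$}
    \State $(u^{k+1},x^{k+1},c_{k+1},A_{k+1})=\textsc{Step}(t,u^k,x^k,c_k,A_k)$
    \While{$f(x^{k+1})>c_{k+1}+A_{k+1}$}
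        \State $t=t+1$
        \State $(u^{k+1},x^{k+1},c_{k+1},A_{k+1})=\textsc{Step}(t,u^k,x^k,c_k,A_k)$
    \EndWhile
    \State $t=\max\{0,t-1\}$
\EndFor
\State \textbf{Output:} $x^N$.
\Statex
\Function{Step}{$t,u,x,c,A$}
    \State $\displaystyle \wh L=2^tL_0,\quad h=\frac{1-\alpha}{4(1+\alpha)^2\wh L},\quad q=\frac{\mu}{32r^4\wh L}$
    \State $\displaystyle s=(1-\alpha)^2+2\alpha^2,\quad m=(1-\alpha)^2-2\alpha^2,\quad \omega=\frac{q}{2\alpha^2+\sqrt{4\alpha^4+mq}}$
    \State $\displaystyle y=\frac{\omega u+x}{1+\omega},\quad g=\tg f(y),\quad z=y-\frac{2}{\mu}g$
    \State $\displaystyle \wh x=y-hg,\quad \wh u=(1-\omega)u+\omega z$
    \State $\displaystyle \wh A=(1-\omega)A+b,\quad\text{where}\quad b=\frac{\delta^2}{4(1+\alpha)^2\wh L}+\frac{4\omega\delta^2}{(1-\alpha)^2\mu}$
    \State $\displaystyle \wh c=(1-\omega)c+\omega\left(f(y)-\frac{s\|g\|^2+2\delta^2}{(1-\alpha)^2\mu}\right)+\omega(1-\omega)\frac{\mu}{4}\|u-z\|^2$
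    \State \Return $(\wh u,\wh x,\wh c,\wh A)$
\EndFunction
\end{algorithmic}
\end{algorithm}

We call one execution of \textsc{Step} a \emph{trial}, and $t$ its \emph{level}. Let $\wh L_k$ be the value of $\wh L$ in the trial accepted at iteration $k$, and put
\begin{equation*}
    L_*=\max_{0\le k\le N-1}\wh L_k,\qquad \kappa_*=\frac{L_*}{\mu},\qquad
    J_*=\left\lceil\max\left\{0,\log_2\frac{L}{L_0}\right\}\right\rceil .
\end{equation*}

\begin{theorem}[{\cite[Theorem~3.1]{vtg}}]\label{th:main}
Assume~\eqref{eq:class} and~\eqref{eq:noise} with $0\le\alpha\le1/3$, and let $L_0\ge\mu$. Then the output of Algorithm~\ref{alg} satisfies
\begin{equation*}
    f(x^N)-f^*\le\exp\left(-\frac{1}{250}\left(\frac{\mu}{L_*}\right)^{1-2\gamma^*}N\right)\left(f(x^0)-f^*+\frac{\mu}{4}R^2\right)+57\frac{\delta^2}{\mu},
\end{equation*}
where $\gamma^*=\min\{\frac14,\log_{\mu/L_*}(3\alpha)\}$, with $\gamma^*=\frac14$ if $\mu=L_*$ or $\alpha=0$. Moreover, $L_*\le\max\{L_0,2L\}$, the inner loop makes at most $N+J_*-1$ iterations in total, and $\tg f$ is evaluated at most $2N+J_*-1$ times.
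\end{theorem}

It is easier to prove a more general statement, in which the exponent $\gamma^*$ does not appear. Define
\begin{equation}\label{eq:TB}
    T(\kappa)=6(1+\alpha)r\sqrt{\kappa}+128\alpha^2r^4\kappa,
    \qquad
    B=\frac{(6+32\alpha^2r^2)\,\delta^2}{(1-\alpha)^2\mu}.
\end{equation}

\begin{theorem}\label{th:general}
Assume~\eqref{eq:class} and~\eqref{eq:noise} with any $0\le\alpha<1$, and let $L_0\ge\mu$. Then the output of Algorithm~\ref{alg} satisfies
\begin{equation*}
    f(x^N)-f^*\le e^{-N/T(\kappa_*)}\left(f(x^0)-f^*+\frac{\mu}{4}R^2\right)+B .
\end{equation*}
The bounds of Theorem~\ref{th:main} on $L_*$, on the inner loop and on the oracle calls hold unchanged.
\end{theorem}

Substituting $\alpha\le1/3$ gives Theorem~\ref{th:main}, with $244$ and $46$ in place of $250$ and $57$. Taking $L_0=L$ gives $J_*=0$ and $L_*=L$, which is the fixed-smoothness result~\cite[Theorem~3.2]{vtg}.

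The proof follows two numbers attached to a state $(u,x,c,A)$, the potential and the slack in the acceptance test:
\begin{equation}\label{eq:VS}
    V=c+A-f^*+\frac{\mu}{4}\|u-x^*\|^2,\qquad S=c+A-f(x).
\end{equation}
Write $\wh V$ and $\wh S$ for their values after a trial. Every trial satisfies $\wh V-B\le(1-\omega)(V-B)$, and every trial with $\wh L\ge L$ satisfies $\wh S\ge(1-\omega)S$. The second inequality stops the backtracking. The first gives the rate, because $f(x)-f^*\le V$ in every accepted state.

\begin{remark}\label{rem:credit}
Up to the shift $A-f^*$, the potential $V$ is the estimate function of~\cite{vtg} evaluated at $x^*$. Passing from estimate sequences to Lyapunov functions is a known technique~\cite{wrj}. Spending half of the strong convexity on the gradient error is a device from~\cite{dgn}. Its two-sided form~\eqref{eq:model} and the convexity step in the bound on $\wh S$ correspond to Lemmas~D.3 and~D.6 of~\cite{vtg}, around which the update of $c$ is built. Inequality~\eqref{eq:angle} is their Lemma~A.6 with a different proof. The telescoping count of trials is standard~\cite{nesterov13}. All of these facts are proved below.
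\end{remark}

\begin{remark}\label{rem:longtails}
The LongTails framework~\cite{longtails} already gives the complexity factor $\sqrt{\kappa/(1-\alpha)}+\alpha^2\kappa/(1-\alpha)$ for every $\alpha<1$; see also~\cite[Remark~3.1]{vtg}. Its dependence on $1-\alpha$ is better than that of~\eqref{eq:TB}. That result concerns another method and does not imply Theorem~\ref{th:main}. What Theorem~\ref{th:general} adds is that CE-AIGM itself, backtracking included, works on the whole range $\alpha<1$.
\end{remark}

\section*{AI Use Statement}

This note, including its proofs, was written by an AI model. The proofs have not been checked in a proof assistant.

\appendix

\section{Miscellaneous lemmas}\label{app:misc}

Each lemma concerns a single trial, under the assumptions of Theorem~\ref{th:general} and in the notation of \textsc{Step}. We also write $p=\nabla f(y)$, $\wh\kappa=\wh L/\mu\ge1$, and
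\begin{equation*}
    \eta=\frac{2\alpha^2\|g\|^2+2\delta^2}{(1-\alpha)^2\mu},
    \qquad
    Q(v)=\frac{\mu}{4}\|v-z\|^2-\frac{\|g\|^2}{\mu}=\langle g,v-y\rangle+\frac{\mu}{4}\|v-y\|^2 .
\end{equation*}

\begin{lemma}\label{lem:oracle}
For every $v\in\R^n$,
\begin{gather}
    \langle p,v-y\rangle-\eta\le Q(v)\le f(v)-f(y)+\eta, \label{eq:model}\\
    (1-\alpha)\langle p,g\rangle+\delta^2\ge\frac{\|g\|^2}{4r^2}. \label{eq:angle}
\end{gather}
\end{lemma}
\begin{proof}
Inserting $\|p\|\le\|g\|+\|g-p\|$ into~\eqref{eq:noise} gives $(1-\alpha)\|g-p\|\le\alpha\|g\|+\delta$, so $\|g-p\|^2\le\mu\eta$. By Young's inequality,
\begin{equation*}
    |\langle g-p,v-y\rangle|\le\frac{\mu}{4}\|v-y\|^2+\eta .
\end{equation*}
Hence $-\eta\le Q(v)-\langle p,v-y\rangle\le\frac{\mu}{2}\|v-y\|^2+\eta$, and strong convexity gives~\eqref{eq:model}.

Put $a=(1-\alpha)\|p\|$. By~\eqref{eq:noise}, $\langle p,g\rangle\ge\|p\|(a-\delta)$ and $\|g\|\le ra+\delta\le r(a+\delta)$. Therefore
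\begin{equation*}
    (1-\alpha)\langle p,g\rangle+\delta^2\ge a^2-a\delta+\delta^2=\frac{(a+\delta)^2+3(a-\delta)^2}{4}\ge\frac{\|g\|^2}{4r^2}. \qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:weight}
The weight $\omega$ is well defined and satisfies
\begin{equation*}
    m\omega^2+4\alpha^2\omega=q,\qquad 1<\frac1\omega\le T(\wh\kappa),\qquad b\le\omega B .
\end{equation*}
\end{lemma}
\begin{proof}
At $\tau=1$ the polynomial $q\tau^2-4\alpha^2\tau-m$ equals $q-s$, which is negative because $q<(1-\alpha)^2\le s$. So its roots are real and the larger one exceeds $1$. By the quadratic formula this root is $1/\omega$, which gives the equation for $\omega$. Since $m\le(1-\alpha)^2$ and $1/q=32r^4\wh\kappa$,
\begin{equation*}
    \frac1\omega=\frac{2\alpha^2+\sqrt{4\alpha^4+mq}}{q}\le\frac{1-\alpha}{\sqrt q}+\frac{4\alpha^2}{q}\le T(\wh\kappa).
\end{equation*}
As $\wh\kappa\ge1$, we have $T(\wh\kappa)/(4r^2\wh\kappa)\le2+32\alpha^2r^2$. The same bound on $1/\omega$ thus yields
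\begin{equation*}
    \frac{b}{\omega}=\left(\frac{1}{4r^2\wh\kappa\,\omega}+4\right)\frac{\delta^2}{(1-\alpha)^2\mu}\le B. \qedhere
\end{equation*}
\end{proof}

\section{Missing proofs for the adaptive intermediate method}\label{app:proofs}

\begin{lemma}\label{lem:trial}
Let $V$ and $S$ be as in~\eqref{eq:VS}. Every trial satisfies $\wh V-B\le(1-\omega)(V-B)$. If $\wh L\ge L$, then also $\wh S\ge(1-\omega)S$.
\end{lemma}
\begin{proof}
The two claims come from an upper and a lower bound on the same increment,
\begin{equation}\label{eq:D}
    D:=\wh c-(1-\omega)c=\omega\left(f(y)-\eta-\frac{\|g\|^2}{\mu}\right)+\omega(1-\omega)\frac{\mu}{4}\|u-z\|^2 .
\end{equation}

\emph{Upper bound.} Since $\wh u=(1-\omega)u+\omega z$,
\begin{equation*}
    \|\wh u-x^*\|^2+\omega(1-\omega)\|u-z\|^2=(1-\omega)\|u-x^*\|^2+\omega\|z-x^*\|^2 .
\end{equation*}
Together with~\eqref{eq:model} at $v=x^*$, this gives
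\begin{equation*}
    D+\frac{\mu}{4}\|\wh u-x^*\|^2-(1-\omega)\frac{\mu}{4}\|u-x^*\|^2=\omega\bigl(f(y)-\eta+Q(x^*)\bigr)\le\omega f^* .
\end{equation*}
Adding $\wh A-(1-\omega)A=b\le\omega B$, we obtain $\wh V\le(1-\omega)V+\omega B$, which is the first claim.

\emph{Lower bound.} The definition of $y$ says that $\omega(u-y)=y-x$. By~\eqref{eq:model} at $v=u$ and convexity,
\begin{equation*}
    \omega Q(u)\ge\langle p,y-x\rangle-\omega\eta\ge f(y)-f(x)-\omega\eta .
\end{equation*}
Substitute $\frac{\mu}{4}\|u-z\|^2=Q(u)+\|g\|^2/\mu$ into~\eqref{eq:D}. Then
\begin{equation}\label{eq:loss}
    D+(1-\omega)f(x)\ge f(y)-\frac{\omega^2\|g\|^2}{\mu}-\omega(2-\omega)\eta
    \ge f(y)-\frac{q\|g\|^2+4\omega\delta^2}{(1-\alpha)^2\mu},
\end{equation}
where the last step uses $(1-\alpha)^2\omega^2+2\alpha^2\omega(2-\omega)=m\omega^2+4\alpha^2\omega=q$. If $\wh L\ge L$, then smoothness, inequality~\eqref{eq:angle} and the value of $h$ give
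\begin{align}
    f(\wh x)&\le f(y)-h\langle p,g\rangle+\frac{\wh Lh^2}{2}\|g\|^2
    \le f(y)+\frac{1}{4(1+\alpha)^2\wh L}\left(\delta^2-\frac{\|g\|^2}{4r^2}+\frac{\|g\|^2}{8r^2}\right)\notag\\
    &=f(y)-\frac{q\|g\|^2}{(1-\alpha)^2\mu}+\frac{\delta^2}{4(1+\alpha)^2\wh L}. \label{eq:gain}
\end{align}
Subtracting~\eqref{eq:gain} from~\eqref{eq:loss} leaves $D+(1-\omega)f(x)-f(\wh x)\ge-b$, which is $\wh S\ge(1-\omega)S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Let $V_k$ and $S_k$ be the quantities~\eqref{eq:VS} for the state $(u^k,x^k,c_k,A_k)$. Each iteration starts with $S_k\ge0$, since $S_0=0$ and a trial is accepted exactly when $\wh S\ge0$. By Lemma~\ref{lem:trial}, a trial at level $J_*$ is therefore always accepted. Hence the level never exceeds $J_*$, every inner loop ends, and $L_*\le2^{J_*}L_0\le\max\{L_0,2L\}$.

The level starts at $0$ and rises by one at each rejection. Before the last acceptance it falls by one at most $N-1$ times. So there are at most $N+J_*-1$ rejections, that is, iterations of the inner loop. This makes at most $2N+J_*-1$ trials, each with one evaluation of $\tg f$.

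By Lemma~\ref{lem:weight}, the accepted weights satisfy $1>\omega_k\ge1/T(\kappa_*)$, because $T$ is increasing. Using $S_N\ge0$, Lemma~\ref{lem:trial} and $V_0,B\ge0$, we conclude that
\begin{equation*}
    f(x^N)-f^*\le V_N\le B+(V_0-B)\prod_{k=0}^{N-1}(1-\omega_k)\le B+e^{-N/T(\kappa_*)}V_0 ,
\end{equation*}
where $V_0=f(x^0)-f^*+\frac{\mu}{4}R^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The definition of $\gamma^*$, with both of its conventions, gives $\kappa_*^{-\gamma^*}=\max\{\kappa_*^{-1/4},3\alpha\}$. For $\alpha\le1/3$ we have $r\le2$, and so
\begin{gather*}
    T(\kappa_*)\le16\sqrt{\kappa_*}+2048\alpha^2\kappa_*\le244\max\{\sqrt{\kappa_*},\,9\alpha^2\kappa_*\}=244\,\kappa_*^{1-2\gamma^*},\\
    B\le\frac94\left(6+\frac{128}{9}\right)\frac{\delta^2}{\mu}\le46\,\frac{\delta^2}{\mu}.
\end{gather*}
All assertions now follow from Theorem~\ref{th:general}.
\end{proof}

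\end{document}
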